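\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\square$\medskip}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Velocity tracking for the Navier-Stokes-$\alpha$ system: convergence of the full optimality system, with sharp rates under quadratic growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the $L^8(L^4)$ velocity tracking problem for the Navier-Stokes-$\alpha$ system in a bounded three-dimensional domain with no-slip walls. The initial velocity is any solenoidal $H^1_0$ field, the controls range over a closed convex set, and the tracking and control weights are positive. Assuming that the limiting Navier-Stokes problem has an admissible pair, we prove that optimal states, controls and adjoint states converge strongly, along subsequences, to an optimal Navier-Stokes triple as $\alpha\to0$. We then bound the error of the triple from below by a multiple of an explicit function $\rho(\alpha)$, provided that no limiting optimal state equals the desired state. Under a quadratic growth condition we prove the matching upper bound, and we show that this condition holds for a dense set of desired states. The order $\rho(\alpha)$ is $\alpha^2$ if there is no final observation or if the final target is a solenoidal $H^1_0$ field, and $\alpha^{3/2}$ for an $H^1$ final target that slips along the wall. In the first case we also compute the $\alpha^2$ term of the optimal value, without any growth condition.

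\noindent\textbf{Keywords:} Optimal control, Navier-Stokes-$\alpha$ model, optimality system, Serrin condition, order of convergence.

\noindent\textbf{AMS Subject Classifications (2020):} 49J20, 49K20, 49K40, 76D55, 35Q30.
\end{abstract}

\section{Introduction}
The Navier-Stokes-$\alpha$ model (NS-$\alpha$), or viscous Camassa-Holm system, was proposed in \cite{CFHOTW} as a closure model for turbulence. It is obtained by writing the convective term of the Navier-Stokes equations in rotational form and smoothing the transporting velocity with a Helmholtz filter of width $\alpha$. Let $\Omega\subset\mathbb{R}^3$ be a bounded domain with $C^2$ boundary $\Gamma$, let $Q=\Omega\times(0,T)$, and let $A$ be the Stokes operator. The filtered velocity $u$ solves
\begin{equation}\label{model}
\left\{
\begin{array}{l}
(I-\alpha^2\Delta)(u_t+\nu Au)-u\times\curl(u-\alpha^2\Delta u)+\nabla p=f\ \mbox{ in }Q,\\
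\mbox{div}\,u=0\ \mbox{ in }Q,\qquad u=Au=0\ \mbox{ on }\Gamma\times(0,T),\qquad u(0)=u_0,
\end{array}
\right.
\end{equation}
where $\nu>0$ is the viscosity. For $\alpha=0$ the condition on $Au$ is dropped, and (\ref{model}) is the Navier-Stokes system.

For $\alpha>0$ the model is globally well posed \cite{FHT,MS,CPS}. Convergence of a subsequence to a weak Navier-Stokes solution was proved in the periodic case in \cite{FHT}. For a prescribed force, error bounds of order $\alpha$, in some cases up to a logarithm, were obtained in \cite{CGKTW,CT,Dunca} and, for planar no-slip domains, in \cite{GR}. Rates under vorticity-slip conditions are given in \cite{XX}.

Here $f$ is a control in a closed convex set $\U\subset L^2(Q)$, and the cost is
\begin{equation}\label{cost}
J_0(u,f)=\frac{\gamma_u}{2}\int_0^T\|u-u_d\|_{L^4}^8dt+\frac{\gamma_T}{2}\|u(T)-u_T\|_{L^2}^2+\frac{\gamma_f}{2}\|f\|^2_{L^2(Q)}.
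\end{equation}
Casas and Chrysafinos \cite{CC} studied this functional for $\alpha=0$, where finite cost forces a weak solution to be strong. Mallea-Zepeda, Ortega-Torres and Villamizar-Roa \cite{MOV} derived an optimality system for $\alpha>0$ and related it to that of \cite{CC}. Their paper is the closest to the present one. In \cite[Section 5]{MOV} the limit $\alpha\to0$ is taken in the adjoint equation only, weakly and along a subsequence, with the state held fixed. The dependence of the optimal states and controls on $\alpha$, the optimality of the limit, and rates are not treated. Further results for fixed $\alpha$ can be found in \cite{AS,Giang} and the references of the latter. Qualitative limits of related control problems were studied for steady second grade fluids \cite{Arada,AC} and for null controls of the Leray-$\alpha$ model \cite{AFS}.

We pass to the limit in the whole optimality system and estimate the error from both sides. Let $H$ and $V$ be the usual solenoidal spaces. For this summary, assume that $u_0\in V$, $u_d\in L^\infty(0,T;V)$, $u_T\in H$, $\gamma_u,\gamma_f>0$, and that some $f\in\U$ generates a strong Navier-Stokes solution. No smallness is required. Set
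\begin{equation}\label{rho}
\rho(\alpha)=\alpha^2\left(1+\gamma_T\|\nabla(I+\alpha^2A)^{-1}u_T\|_{L^2}\right).
\end{equation}
\begin{enumerate}
\item Solutions $(u,f,\lambda)$ of the NS-$\alpha$ optimality systems with bounded cost converge strongly, along subsequences, to solutions of the Navier-Stokes optimality system. Limits of global minimizers are global minimizers (Theorem \ref{t-conv}).
\item Let $d_\alpha$ be the distance from an optimal NS-$\alpha$ triple to the set of optimal Navier-Stokes triples, in the $L^2$-type norm (\ref{dalpha}). If no optimal Navier-Stokes state equals $u_d$, then $d_\alpha\ge c\rho(\alpha)$. If the Navier-Stokes cost grows quadratically away from its minimizers, then $d_\alpha\le C\rho(\alpha)$ (Theorem \ref{t-rate}).
\item The optimal values always differ by $O(\rho(\alpha))$. If $\gamma_Tu_T\in V$, we identify their $\alpha^2$ term, which also restricts the minimizers that can occur as limits (Theorem \ref{t-value}).
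\item Both hypotheses in item 2 hold for a dense set of $u_d\in C([0,T];V)$. If $\U$ is an affine subspace, then $d_\alpha$ decays like some power of $\alpha$ or faster for every $u_d$ (Theorem \ref{t-growth} and Corollary \ref{cor}).
\end{enumerate}
We do not claim the bound $d_\alpha\le C\rho(\alpha)$ when quadratic growth fails.

Two observations drive the proofs. First, Serrin's $H^1$ estimate holds for NS-$\alpha$ with constants independent of $\alpha$. Second, the $\alpha^2$ part of the linearized NS-$\alpha$ operator is itself an invertible parabolic operator, and this gives the lower bound. The other tools are known: the negative-norm test familiar from numerical analysis, the perturbation argument of \cite[Section 4.4]{BS}, development by $\Gamma$-convergence \cite{AB}, and the use of the value function to obtain well-posedness for a dense set of parameters \cite{EL,CLSW}.

Section 2 contains the notation and the uniform estimates. Sections 3 and 4 treat existence and optimality conditions for all $\alpha\in[0,1]$ at once. For fixed $\alpha$ these two facts are essentially in \cite{MOV,CC}, but we need them with uniform constants. Convergence is proved in Section 5 and its order is studied in Section 6.

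\section{Preliminaries}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $L^p(X)$ for $L^p(0,T;X)$. The spaces $H$ and $V$ are the closures in $L^2$ and $H^1$ of the smooth, compactly supported solenoidal fields. Let $P$ be the Leray projector, $A=-P\Delta$ and $D(A)=H^2\cap V$. The norms of $V$ and $V'$ are $\|\nabla u\|=\|A^{1/2}u\|$ and $\|A^{-1/2}u\|$. Throughout, $\alpha\in[0,1]$, and \emph{the constants $c,C>0$ never depend on $\alpha$}. The notation $a\asymp b$ means $cb\le a\le Cb$.

For $\varphi\in D(A)$ put $[\varphi]=\|\nabla\varphi\|^{1/2}\|A\varphi\|^{1/2}$. The Agmon and Gagliardo-Nirenberg inequalities give
\begin{equation}\label{agmon}
\|\varphi\|_{L^\infty}+\|\nabla\varphi\|_{L^3}\le C[\varphi]\le C\|A\varphi\|,\qquad
\|\nabla\varphi\|_{L^4}\le C\|\nabla\varphi\|^{1/4}\|A\varphi\|^{3/4}.
\end{equation}
We use the spaces
\begin{gather*}
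\W=\{u\in L^2(D(A)):u_t\in L^2(H)\},\qquad \W_0=\{u\in\W:u(0)=0\},\\
\E=L^2(V)\cap C([0,T];H),\qquad \Y=L^2(H)\cap C([0,T];V').
\end{gather*}
The Hilbert space $\W$ embeds continuously in $C([0,T];V)$, and compactly in $C([0,T];H)$ and $L^4(V)$ \cite{Simon}. In particular $\|[u]\|_{L^4(0,T)}\le C\|u\|_\W$.

Let $R_\alpha=(I+\alpha^2A)^{-1}$. By the spectral theorem, $R_\alpha$ and $I-R_\alpha=\alpha^2AR_\alpha$ are contractions in $H$, $V$ and $D(A)$, and $R_\alpha\to I$ strongly in these spaces as $\alpha\to0$. For $\alpha>0$ we have
\begin{equation}\label{res}
[R_\alpha\psi]\le\alpha^{-3/2}\|\psi\|\quad(\psi\in H),\qquad
\|R_\alpha u\|_{L^4}\le C\|u\|_{L^4}\quad(u\in V).
\end{equation}
The first bound is again spectral. The second is the case $q=4$ of the resolvent estimate $\sup_{\mu>0}\|\mu(\mu+A)^{-1}\|_{L^q_\sigma\to L^q_\sigma}<\infty$, valid for $1<q<\infty$ in bounded $C^{1,1}$ domains \cite{FS}.

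For $u,\varphi\in D(A)$ and $v\in L^2(\Omega)$ define
\[
b(u,v,\varphi)=(v,\varphi\cdot\nabla u-u\cdot\nabla\varphi)=(v,\curl(u\times\varphi)).
\]
This form is antisymmetric in $(u,\varphi)$. It depends on $v$ only through $Pv$, because the curl of an $H_0^1$ field belongs to $H$. If $w\in D(A)$, then $b(u,w,\varphi)=(\curl w\times u,\varphi)$. By (\ref{agmon}) and $V\subset L^6$,
\begin{equation}\label{b}
|b(u,v,\varphi)|\le C\|v\|\|\nabla u\|[\varphi],\qquad
\|\curl w\times u\|\le C\min\{\|\nabla u\|[w],\,[u]\|\nabla w\|\}.
\end{equation}
We also set $a(u,w,\varphi)=(u\cdot\nabla w+w\cdot\nabla u,\varphi)$. For $\varphi\in D(A)$,
\[
a(u,w,\varphi)=b(u,w,\varphi)+b(w,u,\varphi)=-(u\cdot\nabla\varphi,w)-(w\cdot\nabla\varphi,u).
\]
Consequently, for $\varphi\in H$ and $\varphi\in V$ respectively,
\begin{equation}\label{a}
|a(u,w,\varphi)|\le C[u]\|\nabla w\|\|\varphi\|,\qquad |a(u,w,\varphi)|\le C[u]\|w\|\|\nabla\varphi\|.
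\end{equation}

\begin{definition}
Let $u_0\in V$ and $f\in L^2(Q)$. A solution of (\ref{model}) is a field $u\in\W$ with $u(0)=u_0$ such that, for a.e. $t$,
\begin{equation}\label{weak}
(u_t+\nu Au,\varphi+\alpha^2A\varphi)+b(u,u+\alpha^2Au,\varphi)=(f,\varphi)\quad\forall\varphi\in D(A).
\end{equation}
\end{definition}
For $\alpha>0$ this is the weak solution of \cite{MOV}, and it exists for all such data (\cite[Theorem 1]{MOV}; see also \cite{CPS}). For $\alpha=0$ it is a strong Navier-Stokes solution. Taking $\varphi=R_\alpha\psi$, we rewrite (\ref{weak}) as
\begin{equation}\label{state}
u_t+\nu Au+N_\alpha(u,u)=R_\alpha Pf,\qquad u(0)=u_0.
\end{equation}
Here $N_\alpha(u,w)=R_\alpha P(\curl w\times u)+D_\alpha(u,w)$, where $D_0=0$ and
\[
(D_\alpha(u,w),\psi)=\alpha^2b(u,Aw,R_\alpha\psi),\qquad\psi\in H.
\]

\begin{lemma}\label{l-N}
For $u,w\in D(A)$,
\begin{gather}
\|D_\alpha(u,w)\|\le C\alpha^{1/2}\|\nabla u\|\|Aw\|,\qquad\|N_\alpha(u,w)\|\le C\|\nabla u\|\|Aw\|,\label{N1}\\
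|(N_\alpha(u,w),Aw)|\le C\|\nabla u\|\|\nabla w\|^{1/2}\|Aw\|^{3/2},\label{N2}\\
|(N_\alpha(u,u),Au)|\le C\|u\|_{L^4}\|\nabla u\|^{1/4}\|Au\|^{7/4}.\label{N3}
\end{gather}
\end{lemma}
\begin{proof}
The term $R_\alpha P(\curl w\times u)$ satisfies the three bounds stated for $N_\alpha$, by (\ref{agmon}) and (\ref{b}). The bound on $D_\alpha$ follows from (\ref{res}) and (\ref{b}). Next put $z=\alpha^2R_\alpha Aw=w-R_\alpha w$. Then
\[
(D_\alpha(u,w),Aw)=b(u,Aw,z),\qquad\|\nabla z\|\le\|\nabla w\|,\qquad\|Az\|\le\|Aw\|,
\]
so (\ref{b}) gives (\ref{N2}). If $w=u$, then $\|z\|_{L^4}\le C\|u\|_{L^4}$ by (\ref{res}), and
\[
|b(u,Au,z)|\le\|Au\|\left(\|z\|_{L^4}\|\nabla u\|_{L^4}+\|u\|_{L^4}\|\nabla z\|_{L^4}\right).
\]
Now (\ref{N3}) follows from (\ref{agmon}).
\end{proof}

\begin{theorem}[Uniform Serrin estimate]\label{t-serrin}
There is $C=C(\Omega,\nu)$ such that every solution of (\ref{state}), with any $\alpha\in[0,1]$, satisfies
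\[
\|u\|^2_{L^\infty(V)}+\|Au\|^2_{L^2(H)}\le C\left(\|\nabla u_0\|^2+\|f\|^2_{L^2(Q)}\right)\exp\left(C\|u\|^8_{L^8(L^4)}\right).
\]
In particular, bounds on $u_0$ in $V$, $f$ in $L^2(Q)$ and $u$ in $L^8(L^4)$ give a bound on $\|u\|_\W$ independent of $\alpha$.
\end{theorem}
\begin{proof}
Test (\ref{state}) with $Au$. By (\ref{N3}) and Young's inequality,
\[
\frac{d}{dt}\|\nabla u\|^2+\nu\|Au\|^2\le C\|u\|^8_{L^4}\|\nabla u\|^2+C\|f\|^2.
\]
Apply Gronwall's lemma. The bound on $u_t$ follows from (\ref{state}) and (\ref{N1}).
\end{proof}

\begin{lemma}\label{l-lin}
Let $Z(t):D(A)\to H$ be linear and strongly measurable in $t$. Suppose that, for some $k_0\ge0$ and $k\in L^2(0,T)$,
\[
\|Z(t)w\|\le k_0\|Aw\|+k(t)\|\nabla w\|,\qquad|(Z(t)w,Aw)|\le\tfrac\nu2\|Aw\|^2+k(t)^2\|\nabla w\|^2.
\]
Then $w\mapsto(w_t+\nu Aw+Zw,\,w(0))$ is an isomorphism from $\W$ onto $L^2(H)\times V$. Its norm and that of its inverse are bounded in terms of $\Omega,T,\nu,k_0$ and $\|k\|_{L^2}$.
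\end{lemma}
\begin{proof}
Let $w\in\W$ solve $w_t+\nu Aw+\theta Zw=g$, with $\theta\in[0,1]$. Testing with $Aw$ gives
\[
\frac d{dt}\|\nabla w\|^2+\frac\nu2\|Aw\|^2\le2k^2\|\nabla w\|^2+\frac2\nu\|g\|^2.
\]
Gronwall's lemma and the equation yield $\|w\|_\W\le C(\|g\|_{L^2(H)}+\|w(0)\|_V)$, uniformly in $\theta$. The case $\theta=0$ is the Stokes problem, so the method of continuity applies.
\end{proof}

For $u\in\W$ let
\[
L_\alpha(u)w=w_t+\nu Aw+N_\alpha(u,w)+N_\alpha(w,u).
\]
If $\|u\|_\W\le K$, then (\ref{N1}) and (\ref{N2}) show that Lemma \ref{l-lin} applies with $k=C(K)(1+\|Au\|)$. Thus $L_\alpha(u):\W_0\to L^2(H)$ is an isomorphism, uniformly in $\alpha$ and in such $u$. Two solutions $u,\tilde u$ of (\ref{state}) with forces $f,\tilde f$ satisfy
\begin{equation}\label{lip}
L_\alpha\left(\tfrac12(u+\tilde u)\right)(u-\tilde u)=R_\alpha P(f-\tilde f).
\end{equation}
Hence solutions are unique, and $\|u-\tilde u\|_\W\le C(K)\|f-\tilde f\|_{L^2(Q)}$ if both are bounded by $K$ in $\W$.

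\section{The tracking problem: existence of optimal solutions}
From now on we assume that
\begin{equation}\label{H}
\left\{
\begin{array}{l}
u_0\in V,\quad u_d\in L^\infty(V),\quad u_T\in H,\quad\gamma_u>0,\quad\gamma_T,\gamma_f\ge0,\\
\U\subset L^2(Q)\mbox{ is nonempty, closed and convex, and is bounded if }\gamma_f=0.
\end{array}
\right.
\end{equation}
Let $\cO_\alpha$ be the set of $f\in L^2(Q)$ for which (\ref{state}) has a solution, and denote this solution by $S_\alpha(f)$. Thus $\cO_\alpha=L^2(Q)$ for $\alpha>0$. Put $j_\alpha(f)=J_0(S_\alpha(f),f)$ on $\cO_\alpha$, and $j_\alpha=+\infty$ elsewhere. The control problem is
\begin{equation}\label{P}
m_\alpha=\inf_{f\in\U}j_\alpha(f).
\end{equation}
When $m_\alpha<\infty$, its set of global minimizers is denoted by $\cS_\alpha$.

For $\alpha=0$ this is the tracking problem of \cite{CC}, with a general convex set of controls. It has an admissible pair exactly when $m_0<\infty$. This is always so for $\U=L^2(Q)$: take $u=e^{-\nu tA}u_0$ and $f=u\cdot\nabla u$.

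\begin{lemma}\label{l-S}
The set $\cO_\alpha$ is open, and $S_\alpha:\cO_\alpha\to\W$ is real analytic, with $S_\alpha'(f)g=L_\alpha(S_\alpha(f))^{-1}R_\alpha Pg$. For every compact $\cK\subset\cO_0$ there are $r,\alpha_0,K>0$ such that
\begin{equation}\label{nbhd}
f\in\cO_\alpha\ \mbox{ and }\ \|S_\alpha(f)\|_\W\le K\qquad\mbox{whenever }\dist(f,\cK)\le r,\quad0\le\alpha\le\alpha_0.
\end{equation}
\end{lemma}
\begin{proof}
The first statement follows from the analytic implicit function theorem, since (\ref{state}) is quadratic and its linearization is invertible. For the second, a finite covering reduces the matter to $\cK=\{\hat f\}$. Let $\hat u=S_0(\hat f)$. Then $\hat u+z$ solves (\ref{state}) if $z\in\W_0$ and
\[
L_\alpha(\hat u)z=h-N_\alpha(z,z),\qquad h=R_\alpha Pf-P\hat f+N_0(\hat u,\hat u)-N_\alpha(\hat u,\hat u).
\]
By (\ref{N1}) and the strong convergence of $R_\alpha$, we have $\|h\|_{L^2(H)}\le\|f-\hat f\|_{L^2(Q)}+o(1)$ as $\alpha\to0$. The operator $L_\alpha(\hat u)^{-1}$ and the bilinear map $N_\alpha:\W\times\W\to L^2(H)$ are bounded uniformly in $\alpha$. For small $h$, the contraction principle therefore gives a solution with $\|z\|_\W\le C\|h\|_{L^2(H)}$.
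\end{proof}

\begin{theorem}\label{t-ex}
If $\alpha\in[0,1]$ and $m_\alpha<\infty$, then $\cS_\alpha\neq\emptyset$.
\end{theorem}
\begin{proof}
A minimizing sequence $f_n$ is bounded in $L^2(Q)$, and its states $u_n$ are bounded in $L^8(L^4)$. By Theorem \ref{t-serrin} they are bounded in $\W$. Along a subsequence, $f_n\rightharpoonup f\in\U$ and $u_n\rightharpoonup u$ in $\W$. By (\ref{N1}), $N_\alpha(u_n-u,u_n)\to0$ in $L^1(H)$ and $N_\alpha(u,u_n-u)\rightharpoonup0$ in $L^2(H)$. Hence $u=S_\alpha(f)$. Finally, $J_0$ is convex and continuous on $\W\times L^2(Q)$, so it is weakly lower semicontinuous.
\end{proof}

\section{First-order conditions with uniform bounds}
Write $J_0(u,f)=F(u)+\frac{\gamma_f}2\|f\|^2_{L^2(Q)}$, and let $\Phi(u)$ be the first term of (\ref{cost}). Both $F$ and $\Phi$ are convex continuous polynomials on $\W$. With $e=u-u_d$,
\[
F'(u)w=\int_0^T(G(u),w)\,dt+\gamma_T(u(T)-u_T,w(T)),\qquad G(u)=4\gamma_u\|e\|^4_{L^4}|e|^2e.
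\]
(This corrects the expression printed in \cite[Section 5]{MOV}.) For $u,\tilde u$ in a bounded subset of $\W$,
\begin{gather}
\|G(u)\|_{L^2(Q)}\le C,\qquad\|G(u)-G(\tilde u)\|_{L^2(Q)}\le C\|u-\tilde u\|_{L^2(V)},\label{G}\\
\|F'(u)-F'(\tilde u)\|_{\W'}\le C\|u-\tilde u\|_\Y.\label{F}
\end{gather}
Indeed, $e$ and $\tilde e=\tilde u-u_d$ are bounded in $L^\infty(L^6)$, and
\[
\big|\|e\|^4_{L^4}-\|\tilde e\|^4_{L^4}\big|\le C\|u-\tilde u\|,\qquad\big||e|^2e-|\tilde e|^2\tilde e\big|\le C(|e|^2+|\tilde e|^2)|u-\tilde u|.
\]
At a.e. time, H\"older's inequality thus bounds $G(u)-G(\tilde u)$ by $C\|u-\tilde u\|_{L^6}$ in $L^2$, and by $C\|u-\tilde u\|$ in $L^{6/5}$. The final-time term in (\ref{F}) is handled by the duality of $V'$ and $V$.

The transpose of the linearized convective term is
\begin{equation}\label{M}
\cM_\alpha(u)\lambda=P(\lambda\cdot\nabla u-u\cdot\nabla\lambda)+R_\alpha P(\lambda\times\curl u)+D^*_\alpha(u)\lambda,
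\end{equation}
where $D_0^*=0$ and $(D^*_\alpha(u)\lambda,\psi)=\alpha^2b(R_\alpha\psi,Au,\lambda)$. More precisely, for $u,w,\lambda\in D(A)$,
\begin{equation}\label{Mt}
\begin{split}
(\cM_\alpha(u)\lambda,w+\alpha^2Aw)&=b(u,w+\alpha^2Aw,\lambda)+b(w,u+\alpha^2Au,\lambda)\\
&=(N_\alpha(u,w)+N_\alpha(w,u),\lambda+\alpha^2A\lambda).
\end{split}
\end{equation}
For $\alpha=0$ one recovers $\cM_0(u)\lambda=-P(u\cdot\nabla\lambda+(\nabla\lambda)^*u)$. From (\ref{agmon})--(\ref{b}) and the antisymmetry of $b$,
\begin{equation}\label{Mb}
\|D^*_\alpha(u)\lambda\|\le C\alpha^{1/2}\|Au\|\|\nabla\lambda\|,\qquad\|\cM_\alpha(u)\lambda\|\le C\|Au\|\|\nabla\lambda\|.
\end{equation}

\begin{lemma}\label{l-adj}
Let $\|u\|_\W\le K$, $g\in L^2(H)$ and $\xi\in V$. The problem
\[
-\lambda_t+\nu A\lambda+\cM_\alpha(u)\lambda=g,\qquad\lambda(T)=\xi,
\]
has a unique solution in $\W$. With $C=C(K)$, it satisfies
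\[
\|\lambda\|_\W\le C(\|g\|_{L^2(H)}+\|\nabla\xi\|),\qquad\|\lambda\|_\E\le C(\|g\|_{L^2(H)}+\|\xi\|).
\]
\end{lemma}
\begin{proof}
Reverse time and apply Lemma \ref{l-lin}, using (\ref{Mb}). For the second bound, test with $\lambda$, use
\[
|(\cM_\alpha(u)\lambda,\lambda)|\le\tfrac\nu2\|\nabla\lambda\|^2+C\|Au\|^2\|\lambda\|^2,
\]
and apply Gronwall's lemma.
\end{proof}

The solution operator therefore extends continuously to $L^2(H)\times H\to\E$. For $\xi\in H$ we always mean this extension, which is the usual weak solution. Given $f\in\cO_\alpha$ and $u=S_\alpha(f)$, define the adjoint state $\lambda=\Lambda_\alpha(f)$ by
\begin{equation}\label{adj}
-\lambda_t+\nu A\lambda+\cM_\alpha(u)\lambda=R_\alpha PG(u),\qquad\lambda(T)=\gamma_TR_\alpha(u(T)-u_T).
\end{equation}
It belongs to $\W$ if $\alpha>0$ or $\gamma_Tu_T\in V$.

\begin{theorem}\label{t-oc}
Let $f\in\cO_\alpha$, $u=S_\alpha(f)$ and $\lambda=\Lambda_\alpha(f)$. Then
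\begin{equation}\label{transp}
\int_0^T(L_\alpha(u)w,\lambda+\alpha^2A\lambda)\,dt=F'(u)w\qquad\forall w\in\W_0,
\end{equation}
and the gradient of $j_\alpha$ in $L^2(Q)$ at $f$ is $\gamma_ff+\lambda$. If $f$ is a local solution of (\ref{P}), then
\begin{equation}\label{vi}
f\in\U,\qquad\int_0^T(\gamma_ff+\lambda,g-f)\,dt\ge0\quad\forall g\in\U.
\end{equation}
\end{theorem}
\begin{proof}
Test (\ref{adj}) with $w+\alpha^2Aw$, integrate by parts in time and use (\ref{Mt}). For $\alpha=0$, first approximate the final datum by elements of $V$. This gives (\ref{transp}). The choice $w=S'_\alpha(f)g$ yields $F'(u)w=\int_0^T(g,\lambda)\,dt$, and the remaining claims follow.
\end{proof}

The \emph{optimality system} with parameter $\alpha$ consists of (\ref{state}), (\ref{adj}) and (\ref{vi}). For $\gamma_f>0$, condition (\ref{vi}) reads $f={\rm Proj}_\U(-\lambda/\gamma_f)$.

\section{Convergence of the Navier-Stokes-$\alpha$ optimality system}
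In this section $\alpha_n\in[0,1]$ and $\alpha_n\to0$. The value $\alpha_n=0$ is allowed.

\begin{lemma}\label{l-conv}
Let $f_n\in\cO_{\alpha_n}$ converge weakly to $f$ in $L^2(Q)$, and suppose that $u_n=S_{\alpha_n}(f_n)$ is bounded in $\W$. Then $f\in\cO_0$, $u_n\rightharpoonup u=S_0(f)$ in $\W$, and $\lambda_n=\Lambda_{\alpha_n}(f_n)\to\lambda=\Lambda_0(f)$ in $\E$. If $f_n\to f$ strongly, then $u_n\to u$ in $\W$. If in addition $\gamma_Tu_T\in V$, then $\lambda_n\to\lambda$ in $\W$.
\end{lemma}
\begin{proof}
By uniqueness of the limits, we may pass to a subsequence with $u_n\rightharpoonup u$ in $\W$. Then $u_n\to u$ in $L^4(V)\cap C([0,T];H)$. By (\ref{b}),
\[
\|\curl u_n\times u_n-\curl u\times u\|\le C([u_n]+[u])\|\nabla(u_n-u)\|,
\]
and the right side tends to zero in $L^2(0,T)$. Together with (\ref{N1}), this gives $N_{\alpha_n}(u_n,u_n)\to N_0(u,u)$ in $L^2(H)$. Also $R_{\alpha_n}Pf_n\to Pf$ weakly in $L^2(H)$, and strongly if $f_n\to f$. The claims on $u_n$ now follow from (\ref{state}) and Lemma \ref{l-lin} with $Z=0$.

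Fix $\xi\in V$, and let $\zeta\in\W$ solve the limiting adjoint equation with $\zeta(T)=\xi$. Then $\lambda_n-\zeta$ solves the problem of Lemma \ref{l-adj} for $(\alpha_n,u_n)$, with source
\[
g_n=R_{\alpha_n}PG(u_n)-PG(u)-(\cM_{\alpha_n}(u_n)-\cM_0(u))\zeta.
\]
By (\ref{M}) and (\ref{Mb}), the $H$ norm of the last term is at most
\[
C[\zeta]\|\nabla(u_n-u)\|+\|(R_{\alpha_n}-I)P(\zeta\times\curl u)\|+C\alpha_n^{1/2}\|Au_n\|\|\nabla\zeta\|.
\]
With (\ref{G}), this shows that $g_n\to0$ in $L^2(H)$. Since $\lambda_n(T)\to\lambda(T)$ in $H$, Lemma \ref{l-adj} applied to $\lambda_n-\zeta$ and to $\zeta-\lambda$ gives
\[
\limsup_n\|\lambda_n-\lambda\|_\E\le C\|\lambda(T)-\xi\|.
\]
The right side can be made arbitrarily small. In the last case of the lemma, $\lambda_n(T)\to\lambda(T)$ in $V$; take $\xi=\lambda(T)$ and use the estimate in $\W$.
\end{proof}

\begin{theorem}\label{t-conv}
Assume (\ref{H}).
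\begin{enumerate}
\item[(i)] Let $(u_n,f_n,\lambda_n)$ solve the optimality system with parameter $\alpha_n$, and suppose that $\sup_nJ_0(u_n,f_n)<\infty$. Then, along a subsequence,
\[
u_n\rightharpoonup\hat u\ \mbox{ in }\W,\qquad f_n\rightharpoonup\hat f\ \mbox{ in }L^2(Q),\qquad\lambda_n\to\hat\lambda\ \mbox{ in }\E,
\]
and $(\hat u,\hat f,\hat\lambda)$ solves the Navier-Stokes optimality system. If $\gamma_f>0$, all three convergences are strong. If moreover $\gamma_Tu_T\in V$, then $\lambda_n\to\hat\lambda$ in $\W$.
\item[(ii)] We have $m_\alpha\to m_0$ in $[0,\infty]$ as $\alpha\to0$. If $m_0<\infty$, part (i) applies to any $f_n\in\cS_{\alpha_n}$, and then $\hat f\in\cS_0$.
\item[(iii)] If $m_0<\infty$ and $\gamma_f>0$, then $\cS_0$ is compact in $L^2(Q)$, and
\[
\sup_{f\in\cS_\alpha}\dist(f,\cS_0)\to0\qquad\mbox{as }\alpha\to0.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The controls are bounded, and Theorem \ref{t-serrin} bounds the states in $\W$. So Lemma \ref{l-conv} applies to a subsequence, and $\hat f\in\U$. If $\gamma_f=0$, we can pass to the limit in (\ref{vi}) because $\lambda_n$ converges strongly. If $\gamma_f>0$, then
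\[
f_n={\rm Proj}_\U(-\lambda_n/\gamma_f)\to{\rm Proj}_\U(-\hat\lambda/\gamma_f)\quad\mbox{in }L^2(Q).
\]
This gives (\ref{vi}) in the limit, and Lemma \ref{l-conv} gives the other strong convergences.

(ii) For $f\in\U\cap\cO_0$, Lemmas \ref{l-S} and \ref{l-conv} give $j_\alpha(f)\to j_0(f)$. Hence $\limsup m_\alpha\le m_0$. Conversely, suppose that $m_{\alpha_n}\to m<\infty$, and take $f_n\in\cS_{\alpha_n}$. By (i) and weak lower semicontinuity, $m_0\le j_0(\hat f)\le m$. Both claims follow.

(iii) By (i) and (ii), every sequence $f_n\in\cS_{\alpha_n}$ has a subsequence converging strongly to a point of $\cS_0$. This includes the case $\alpha_n\equiv0$.
\end{proof}

\section{The order of convergence}
We begin with the size of the function $\rho$ defined in (\ref{rho}).

\begin{lemma}\label{l-rho}
As $\alpha\to0$, the following hold.
\begin{enumerate}
\item[(i)] $\rho(\alpha)=o(\alpha)$, and $\rho(\alpha)\le C\alpha^{1+s}$ if $u_T\in D(A^{s/2})$ with $0\le s\le1$.
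\item[(ii)] $\rho(\alpha)\asymp\alpha^2$ if and only if $\gamma_Tu_T\in V$.
\item[(iii)] $\rho(\alpha)\asymp\alpha^{3/2}$ if $\gamma_T>0$ and $u_T\in(H\cap H^1(\Omega))\setminus V$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (i) and (ii) follow from the spectral theorem. For (iii), put
\[
y=R_\alpha u_T,\qquad z=y-u_T=-\alpha^2Ay,\qquad X^2=\|z\|^2+\alpha^2\|\nabla y\|^2.
\]
Since $z\in H$, we have $\|z\|^2=\alpha^2(\Delta y,z)$. Integration by parts and the trace inequality $\|v\|^2_{L^2(\Gamma)}\le C\|v\|\|v\|_{H^1}$ give
\[
X^2=\alpha^2(\nabla y,\nabla u_T)-\alpha^2\int_\Gamma\partial_ny\cdot u_T\le C\alpha^2[y]\le C\alpha^{1/2}X.
\]
Hence $\|z\|\le C\alpha^{1/2}$ and $\|\nabla y\|\le C\alpha^{-1/2}$. The reverse bound follows from
\[
0<\|u_T\|^2_{L^2(\Gamma)}=\|z\|^2_{L^2(\Gamma)}\le C\alpha^{1/2}(1+\|\nabla y\|).
\]
\end{proof}

\subsection{The two models driven by the same control}
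\begin{theorem}\label{t-same}
Assume (\ref{H}), and let $\cK\subset\cO_0$ be compact. There are $r,\alpha_0,C>0$ such that, if $\dist(f,\cK)\le r$ and $0<\alpha\le\alpha_0$, then
\begin{gather}
\|S_\alpha(f)-S_0(f)\|_\Y\le C\alpha^2,\label{e1}\\
|j_\alpha(f)-j_0(f)|+\|\Lambda_\alpha(f)-\Lambda_0(f)\|_{L^2(Q)}\le C\rho(\alpha).\label{e2}
\end{gather}
If $S_0(g)\ne u_d$ for every $g\in\cK$, then $r$, $\alpha_0$ and $c>0$ can be chosen so that also
\begin{equation}\label{e3}
\|S_\alpha(f)-S_0(f)\|_\Y+\|\Lambda_\alpha(f)-\Lambda_0(f)\|_{L^2(Q)}\ge c\rho(\alpha).
\end{equation}
\end{theorem}
\begin{proof}
Take $r,\alpha_0,K$ as in (\ref{nbhd}). Let $u^\alpha,\lambda^\alpha$ and $u,\lambda$ be the states and adjoint states of $f$ for the parameters $\alpha$ and $0$. Set
\[
\delta=u^\alpha-u,\qquad\eta=\lambda^\alpha-\lambda,\qquad\sigma=\rho(\alpha)/\alpha^2\ge1,\qquad M=\|A\lambda^\alpha\|_{L^2(H)}.
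\]

\emph{Step 1: states and costs.} For $v\in\W$ put $q(v,\varphi)=(v_t+\nu Av,A\varphi)+b(v,Av,\varphi)$. Subtracting the two equations (\ref{weak}) gives
\begin{equation}\label{diff}
(\delta_t+\nu A\delta,\varphi)+a(u+\tfrac12\delta,\delta,\varphi)=-\alpha^2q(u^\alpha,\varphi)\qquad\forall\varphi\in D(A).
\end{equation}
By (\ref{b}), $|q(u^\alpha,\varphi)|\le C(\|u^\alpha_t\|+\|Au^\alpha\|)\|A\varphi\|$. Take $\varphi=A^{-1}\delta$ and use the second bound in (\ref{a}):
\[
\frac d{dt}\|\delta\|_{V'}^2+\nu\|\delta\|^2\le C[u+\tfrac12\delta]^2\|\delta\|^2_{V'}+C\alpha^4(\|u^\alpha_t\|^2+\|Au^\alpha\|^2).
\]
Since $\delta(0)=0$, Gronwall's lemma proves (\ref{e1}).

By (\ref{G}) and (\ref{e1}), both $\Phi(u^\alpha)-\Phi(u)$ and $(\delta(T),u^\alpha(T)+u(T))$ are $O(\alpha^2)$. With $y=R_\alpha u_T$ we also have
\[
|(\delta(T),u_T)|=|(\delta(T),y)+\alpha^2(\nabla\delta(T),\nabla y)|\le C\alpha^2\|\nabla y\|.
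\]
Thus $|j_\alpha(f)-j_0(f)|\le C\rho(\alpha)$.

\emph{Step 2: the size of $\lambda^\alpha$.} Lemma \ref{l-adj} gives $\|\lambda^\alpha\|_\W\le C\sigma$ and $\|\lambda^\alpha\|_{L^2(V)}\le C$. Therefore
\begin{equation}\label{size1}
M\le C\sigma,\qquad\|\lambda^\alpha\|_{L^4(V)}\le C\sigma^{1/2}.
\end{equation}
Let $X=\|\lambda^\alpha\|_{C([0,T];V)}$. By (\ref{adj}) and (\ref{Mb}), $\|\lambda^\alpha_t\|_{L^2(H)}\le C(1+M+X)$. Hence
\[
X^2\le T^{-1}\|\lambda^\alpha\|^2_{L^2(V)}+2M\|\lambda_t^\alpha\|_{L^2(H)}\le C+CM(1+M+X),
\]
so that $X\le C(1+M)$. The final condition in (\ref{adj}) gives $\gamma_T\|\nabla R_\alpha u_T\|\le X+C$. We conclude that
\begin{equation}\label{size2}
\sigma\le C(1+M).
\end{equation}

\emph{Step 3: the $\alpha^2$ part of the linearization.} Define $L^\sharp w=w_t+\nu Aw+Z^\sharp w$, where
\[
(Z^\sharp w,\psi)=b(u^\alpha,Aw,A^{-1}\psi)+b(w,Au^\alpha,A^{-1}\psi),\qquad\psi\in H.
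\]
By (\ref{b}) and the cancellation $b(w,Au^\alpha,w)=0$,
\[
\|Z^\sharp w\|\le C\|Aw\|+C\|Au^\alpha\|\|\nabla w\|,\qquad|(Z^\sharp w,Aw)|\le C\|\nabla w\|^{1/2}\|Aw\|^{3/2}.
\]
By Lemma \ref{l-lin}, $L^\sharp:\W_0\to L^2(H)$ is an isomorphism, uniformly in $\alpha$ and $f$. Moreover, (\ref{Mt}) gives
\[
(L_\alpha(u^\alpha)w,\lambda^\alpha+\alpha^2A\lambda^\alpha)=(L_0(u^\alpha)w,\lambda^\alpha)+\alpha^2(L^\sharp w,A\lambda^\alpha).
\]
Subtracting the two identities (\ref{transp}), we obtain for $w\in\W_0$
\begin{equation}\label{key}
\begin{split}
\int_0^T(L_0(u)w,\eta)\,dt&+\alpha^2\int_0^T(L^\sharp w,A\lambda^\alpha)\,dt\\
&=(F'(u^\alpha)-F'(u))w-\int_0^Ta(w,\delta,\lambda^\alpha)\,dt.
\end{split}
\end{equation}
By (\ref{a}), the last integral is bounded by $C\|w\|_\W\|\delta\|_{L^2(H)}\|\lambda^\alpha\|_{L^4(V)}$. So (\ref{F}) and (\ref{size1}) bound the right side of (\ref{key}) by $C\sigma^{1/2}\|\delta\|_\Y\|w\|_\W$. Choose first $w=L_0(u)^{-1}\eta$, and then $w=(L^\sharp)^{-1}A\lambda^\alpha$. This gives
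\begin{align}
\|\eta\|_{L^2(H)}&\le C\alpha^2M+C\sigma^{1/2}\|\delta\|_\Y,\label{up}\\
\alpha^2M&\le C\|\eta\|_{L^2(H)}+C\sigma^{1/2}\|\delta\|_\Y.\label{down}
\end{align}
Estimates (\ref{up}), (\ref{size1}) and (\ref{e1}) complete the proof of (\ref{e2}).

\emph{Step 4: the lower bound.} If $\Lambda_0(g)=0$, then (\ref{transp}), tested with fields of compact support in time, shows that $PG(S_0(g))=0$. Pairing with $e=S_0(g)-u_d\in L^2(H)$ gives $\int_0^T\|e\|^8_{L^4}dt=0$. Under our hypothesis, therefore, $\Lambda_0$ does not vanish on $\cK$.

The map $\Lambda_0$ is continuous into $L^2(Q)$, and $\cK$ is compact. After reducing $r$, the norm $\|\lambda\|_{L^2(H)}$ is bounded below by a positive constant. After reducing $\alpha_0$, (\ref{e2}) gives the same for $\|\lambda^\alpha\|_{L^2(H)}$, and hence for $M$. Now (\ref{size2}) gives $\sigma\le CM$. By (\ref{down}) and Young's inequality,
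\[
\alpha^2\sigma\le C\|\eta\|_{L^2(H)}+\tfrac12\alpha^2\sigma+C\alpha^{-2}\|\delta\|_\Y^2.
\]
The last term is at most $C\|\delta\|_\Y$ by (\ref{e1}). This proves (\ref{e3}).
\end{proof}

\subsection{Optimal triples and optimal values}
For the rest of the paper, $\gamma_f>0$ and $m_0<\infty$. Given $f^\alpha\in\cS_\alpha$, with state $u^\alpha$ and adjoint state $\lambda^\alpha$, put
\begin{equation}\label{dalpha}
d_\alpha=\min_{\hat f\in\cS_0}\left(\|u^\alpha-S_0(\hat f)\|_\Y+\|f^\alpha-\hat f\|_{L^2(Q)}+\|\lambda^\alpha-\Lambda_0(\hat f)\|_{L^2(Q)}\right).
\end{equation}

\begin{definition}
The Navier-Stokes problem has \emph{growth of order} $p\ge2$ if there is $\kappa>0$ such that
\[
j_0(f)\ge m_0+\kappa\dist(f,\cS_0)^p
\]
for all $f\in\U$ in an $L^2(Q)$-neighborhood of $\cS_0$. Growth of order $2$ is called \emph{quadratic growth}.
\end{definition}
Quadratic growth is the usual conclusion of second-order sufficient conditions, such as those studied in \cite{CC}. It is a property of the limit problem alone.

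\begin{theorem}\label{t-rate}
Assume (\ref{H}), $\gamma_f>0$ and $m_0<\infty$. The following hold for all small $\alpha>0$ and all $f^\alpha\in\cS_\alpha$.
\begin{enumerate}
\item[(i)] $|m_\alpha-m_0|\le C\rho(\alpha)$. The control $f^\alpha$ generates a strong Navier-Stokes solution, and
\[
0\le j_0(f^\alpha)-m_0\le C\rho(\alpha)\dist(f^\alpha,\cS_0)=o(\rho(\alpha)).
\]
\item[(ii)] If no optimal Navier-Stokes state equals $u_d$, then $d_\alpha\ge c\rho(\alpha)$.
\item[(iii)] Under growth of order $p$, $d_\alpha\le C\rho(\alpha)^{1/(p-1)}$.
\end{enumerate}
In particular, the hypothesis of (ii) and quadratic growth together give $d_\alpha\asymp\rho(\alpha)$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{t-same} with $\cK=\cS_0$, and let $\mathcal N=\{f:\dist(f,\cS_0)\le r\}$. By Theorem \ref{t-conv}(iii), $\cS_\alpha\subset\mathcal N$ for small $\alpha$.

The map $S_0:\mathcal N\to\W$ is Lipschitz by (\ref{lip}). So is $\Lambda_0:\mathcal N\to L^2(Q)$. Indeed, for two controls in $\mathcal N$, identity (\ref{transp}) gives
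\[
\int_0^T(L_0(u)w,\tilde\lambda-\lambda)\,dt=(F'(\tilde u)-F'(u))w-\int_0^Ta(w,\tilde u-u,\tilde\lambda)\,dt.
\]
By (\ref{F}) and (\ref{a}), the right side is at most $C\|\tilde u-u\|_\W\|w\|_\W$, and $L_0(u)$ is uniformly invertible.

(i) Both $m_\alpha$ and $m_0$ are attained in $\U\cap\mathcal N$, so the first bound follows from (\ref{e2}). Let $\hat f\in\cS_0$ be nearest to $f^\alpha$. The segment from $\hat f$ to $f^\alpha$ lies in $\mathcal N$, and the gradient of $j_0-j_\alpha$ is $\Lambda_0-\Lambda_\alpha$. Since $j_\alpha(f^\alpha)\le j_\alpha(\hat f)$, estimate (\ref{e2}) gives
\[
j_0(f^\alpha)-j_0(\hat f)\le(j_0-j_\alpha)(f^\alpha)-(j_0-j_\alpha)(\hat f)\le C\rho(\alpha)\|f^\alpha-\hat f\|_{L^2(Q)}.
\]

(ii) Apply (\ref{e3}) to $f=f^\alpha$. By the triangle inequality and the Lipschitz continuity of $S_0$ and $\Lambda_0$, its left side is at most $Cd_\alpha$.

(iii) Part (i) and the growth condition give $\dist(f^\alpha,\cS_0)^{p-1}\le C\rho(\alpha)$. By (\ref{e1}), (\ref{e2}) and Lipschitz continuity, $d_\alpha\le C\dist(f^\alpha,\cS_0)+C\rho(\alpha)$.
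\end{proof}

\begin{remark}
The hypothesis of (ii) holds, for instance, if $u_d$ is independent of time and $u_d\ne u_0$. The theorem also applies near a strict local minimizer $\hat f\in\cO_0$, after $\U$ is replaced by its intersection with a small closed ball centered at $\hat f$. For small $\alpha$ the resulting controls $f^\alpha$ lie in the open ball, so they are local solutions of the original problem.
\end{remark}

Suppose now that $\gamma_Tu_T\in V$. For $f\in\cO_0$, with $u=S_0(f)$ and $\lambda=\Lambda_0(f)\in\W$, define
\[
\Psi(f)=-\int_0^Tq(u,\lambda)\,dt=-\int_0^T\big\{(u_t+\nu Au,A\lambda)+(Au,\lambda\cdot\nabla u-u\cdot\nabla\lambda)\big\}\,dt.
\]
This function is continuous by Lemmas \ref{l-S} and \ref{l-conv}.

\begin{theorem}\label{t-value}
Assume (\ref{H}), $\gamma_f>0$, $m_0<\infty$ and $\gamma_Tu_T\in V$. Then
\[
m_\alpha=m_0+\alpha^2\min_{\cS_0}\Psi+o(\alpha^2).
\]
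Every limit point of controls $f^\alpha\in\cS_\alpha$, as $\alpha\to0^+$, minimizes $\Psi$ over $\cS_0$.
\end{theorem}
\begin{proof}
Let $0<\alpha_n\to0$ and $f_n\to f\in\cO_0$. We claim that
\begin{equation}\label{exp}
\alpha_n^{-2}\left(j_{\alpha_n}(f_n)-j_0(f_n)\right)\to\Psi(f).
\end{equation}
Put $u_n=S_0(f_n)$, $\lambda_n=\Lambda_0(f_n)$ and $\delta_n=S_{\alpha_n}(f_n)-u_n$. By Lemmas \ref{l-S} and \ref{l-conv}, these converge in $\W$ to $S_0(f)$, $\Lambda_0(f)$ and $0$. By (\ref{e1}), $\|\delta_n\|_\Y\|\delta_n\|_\W=o(\alpha_n^2)$. Hence (\ref{F}) gives
\[
F(u_n+\delta_n)-F(u_n)=F'(u_n)\delta_n+o(\alpha_n^2).
\]
By (\ref{transp}) and (\ref{diff}),
\[
F'(u_n)\delta_n=-\alpha_n^2\int_0^Tq(u_n+\delta_n,\lambda_n)\,dt-\frac12\int_0^Ta(\delta_n,\delta_n,\lambda_n)\,dt.
\]
By (\ref{a}), the last integral is bounded by $C\|\delta_n\|_\W\|\delta_n\|_\Y$. This proves (\ref{exp}).

Taking $f_n$ equal to a fixed minimizer of $\Psi$ on $\cS_0$, we get
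\[
\limsup_{\alpha\to0}\alpha^{-2}(m_\alpha-m_0)\le\min_{\cS_0}\Psi.
\]
Next let $f_n\in\cS_{\alpha_n}$. Along a subsequence, $f_n\to\hat f\in\cS_0$. Since $m_{\alpha_n}-m_0\ge j_{\alpha_n}(f_n)-j_0(f_n)$, formula (\ref{exp}) gives $\liminf\alpha_n^{-2}(m_{\alpha_n}-m_0)\ge\Psi(\hat f)$. Both assertions follow.
\end{proof}

\subsection{When the growth condition holds}
We use three known results.
\begin{enumerate}
\item[(a)] (\L ojasiewicz-Simon inequality \cite{Chill,FM}.) Let $j$ be real analytic near a critical point $\hat x$ of a Hilbert space, and let $j''(\hat x)$ be Fredholm of index zero. Then $|j(x)-j(\hat x)|^{1-\theta}\le C\|\nabla j(x)\|$ near $\hat x$, for some $\theta\in(0,\frac12]$.
\item[(b)] (Proximal density theorem \cite[Chapter 1]{CLSW}.) Let $m$ be a real-valued lower semicontinuous function on a Hilbert space $X$. For a dense set of $h\in X$ there are $\xi\in X'$ and $C>0$ such that $m(h+k)\ge m(h)+\xi(k)-C\|k\|_X^2$ for all small $k$.
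\item[(c)] (Jarn\'{\i}k \cite{Jarnik}.) There is $\beta\in C([0,T])$ that has no finite approximate derivative at almost every point.
\end{enumerate}

\begin{theorem}\label{t-growth}
Assume (\ref{H}), $\gamma_f>0$ and $\U\cap\cO_0\neq\emptyset$.
\begin{enumerate}
\item[(i)] If $\U$ is a closed affine subspace, the Navier-Stokes problem has growth of some finite order $p$.
\item[(ii)] Let $\U$ be general, and fix all data except $u_d$. For a dense set of $u_d\in C([0,T];V)$, the set $\cS_0$ is a single point, its state differs from $u_d$, and quadratic growth holds.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\hat f\in\cS_0$. By Lemma \ref{l-S}, $j_0$ is analytic near $\hat f$. By Lemma \ref{l-conv} with $\alpha_n=0$, the map $\Lambda_0$ sends a small ball about $\hat f$ into a compact subset of $L^2(Q)$. Its derivative at $\hat f$ is therefore compact. So the Hessian of $j=j_0|_\U$ is $\gamma_fI$ plus a compact operator, and (a) applies.

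Along the gradient flow $g'=-\nabla j(g)$, as long as $g$ is near $\hat f$ and $j(g)>m_0$, we have
\[
-\frac d{ds}(j(g)-m_0)^\theta\ge c\|g'\|_{L^2(Q)}.
\]
The trajectory from a point $f\in\U$ close enough to $\hat f$ thus has length at most $C(j(f)-m_0)^\theta$. It stays near $\hat f$ and converges to a critical point, which has value $m_0$ by (a). Hence $\dist(f,\cS_0)\le C(j(f)-m_0)^\theta$. Covering the compact set $\cS_0$ by finitely many such neighborhoods proves (i).

(ii) Let $\phi$ be a Stokes eigenfunction. It is real analytic in $\Omega$, so $\phi\neq0$ a.e. Put $z(x,t)=\beta(t)\phi(x)$, with $\beta$ as in (c). Each $w\in\W$ is absolutely continuous in $t$ for a.e. $x$. Also, $\beta$ cannot agree with an absolutely continuous function on a set of positive measure. By Fubini's theorem,
\begin{equation}\label{ae}
w-z\ne0\ \mbox{ a.e. in }Q,\qquad\mbox{for every }w\in\W.
\end{equation}

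For $h\in\W$, let $m(h)$ be the optimal Navier-Stokes value for the target $z+h$. If $h$ stays in a bounded set, then $m(h)$ is bounded, and so are the optimal states in $L^8(L^4)$. Using an optimal pair for one target as a competitor for another shows that $m$ is locally Lipschitz on $\W$. The set $z+\W$ is dense in $C([0,T];V)$. It therefore suffices to treat $u_d=z+h$, with $h$ and $\xi\in\W'$ as in (b).

Let $f\in\U$ be such that $\varepsilon=j_0(f)-m_0$ is small, and put $u=S_0(f)$. These states are bounded in $\W$ by Theorem \ref{t-serrin}. Using $(u,f)$ as a competitor for the target $u_d+k$, we get for small $k\in\W$
\[
m_0+\xi(k)-C\|k\|_\W^2\le m(h+k)\le j_0(f)-\Phi'(u)k+C\|k\|^2_\W.
\]
Take $\|k\|_\W=\sqrt\varepsilon$, or let $k\to0$ if $\varepsilon=0$. This yields
\begin{equation}\label{prox}
\|\Phi'(u)+\xi\|_{\W'}\le C\sqrt{j_0(f)-m_0}.
\end{equation}
Since $\Phi$ is strictly convex, all optimal states coincide with a single $\hat u$. By (\ref{ae}), $e=\hat u-u_d\ne0$ a.e. The controls in $\U$ that generate $\hat u$ form a closed convex set, and its element of least norm is the unique optimal control $\hat f$.

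Suppose that quadratic growth fails. Then there are $f_n\in\U$ with
\[
0<t_n=\|f_n-\hat f\|_{L^2(Q)}\to0,\qquad j_0(f_n)-m_0=o(t_n^2).
\]
The quotients $w_n=(S_0(f_n)-\hat u)/t_n$ are bounded in $\W$, so we may assume that $w_n\rightharpoonup w$. By (\ref{prox}), $\Phi'(\hat u+t_nw_n)-\Phi'(\hat u)=o(t_n)$ in $\W'$. Hence $\Phi''(\hat u)w=0$. But
\[
\Phi''(\hat u)(w,w)\ge4\gamma_u\int_0^T\|e\|^4_{L^4}\int_\Omega|e|^2|w|^2\,dx\,dt.
\]
Therefore $w=0$, and $w_n\to0$ in $L^4(V)$.

Let $\hat\lambda=\Lambda_0(\hat f)$. The state equations and (\ref{transp}) give
\[
t_nF'(\hat u)w_n=\int_0^T(f_n-\hat f,\hat\lambda)\,dt-\frac{t_n^2}2\int_0^Ta(w_n,w_n,\hat\lambda)\,dt.
\]
By the convexity of $F$, (\ref{vi}) and (\ref{a}),
\[
\frac{j_0(f_n)-m_0}{t_n^2}\ge\frac{\gamma_f}2-C\|w_n\|_\W\|w_n\|_{L^4(V)}\|\hat\lambda\|_{L^2(H)}\longrightarrow\frac{\gamma_f}2.
\]
This contradicts the choice of $f_n$.
\end{proof}

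Theorems \ref{t-rate} and \ref{t-growth} and Lemma \ref{l-rho} give the following statement, in which no growth condition is assumed.

\begin{corollary}\label{cor}
Assume (\ref{H}), $\gamma_f>0$ and $\U\cap\cO_0\ne\emptyset$. For a dense set of $u_d\in C([0,T];V)$, the Navier-Stokes problem has a unique optimal triple, and $d_\alpha\asymp\rho(\alpha)$ as $\alpha\to0$. For these $u_d$,
\[
d_\alpha\asymp\left\{
\begin{array}{ll}
\alpha^2&\mbox{if }\gamma_T=0\mbox{ or }u_T\in V,\\
\alpha^{3/2}&\mbox{if }\gamma_T>0\mbox{ and }u_T\in(H\cap H^1(\Omega))\setminus V.
\end{array}
\right.
\]
If $\U$ is a closed affine subspace, then for every $u_d\in L^\infty(V)$ there is $s>0$ such that $d_\alpha=O(\alpha^s)$.
\end{corollary}

\end{document}
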